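# A sharp threshold for convolutional spike sorting with known, weakly correlated shapes

Claude

*Autonomous unpublished manuscript*

### Sliding window algorithm, impossibility and comparison with the Lasso

**Abstract.** Spike sorting recovers the firing times of individual neurons from recordings in which their action potentials are superposed. We determine which neurons can be sorted in the convolutional model with known shapes, independent binary activations with probabilities of order $p$, white Gaussian noise, and no activity before the recording starts. We let $p\to0$. The recording has length at most polynomial in $1/p$, the total signal-to-noise ratio is bounded, on average at most $p^{-o(1)}$ spikes overlap a given one, and each shifted shape is nearly orthogonal to all but $p^{-o(1)}$ others.

A submodular log-determinant of the shapes assigns to each neuron an effective signal-to-noise ratio $s_n$. When a single time step contributes negligible power, there is a sharp threshold at $s_n=2\log(1/p)$. Above it, a one-pass sliding window algorithm recovers the spike train up to a vanishing fraction of errors, with $p^{-o(1)}$ operations per neuron and per sample. For the neurons below it, no estimator does asymptotically better than reporting no spike. For Gaussian shapes on $E$ electrodes at signal-to-noise ratio $P$, the threshold is $E\log(1+P)/(2\log(1/p))$ spikes per time step. The Lasso misses a fixed fraction of the spikes beyond $E/(2\log(1/p))$.

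## 1 Introduction

An extracellular electrode records the action potentials of many neurons at once, and spike sorting must attribute each of them to its neuron. How many neurons can be separated in this way is a basic question for the interpretation of experiments and the design of devices [1]. Clustering methods break down when spikes overlap. This has led to methods that model the recording as a sum of convolutions and look for sparse activations [2,3].

Dragoni, Flamary, Lounici and Reynaud-Bouret [4] gave guarantees for this approach when the shapes are known. They compute the Lasso on sliding windows in quasi-linear time and prove that it finds the true spikes. Their proof requires the correlation between shapes to be smaller than the inverse of the number of interacting neurons. They point out that this is conservative. Their analysis leaves open where the true limit lies, whether the Lasso reaches it, and whether any online method can.

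We answer these questions in an asymptotic regime of rare activations and weakly correlated deterministic shapes, stated in Section 2.3. Each neuron has an effective signal-to-noise ratio $s_n$, which accounts for the interference of all the others. Put $L=\log(1/p)$, and let $\tau$ be the largest power that one time step of each neuron can contribute. Theorem 1 sorts online every neuron with $s_n>2(1+\varepsilon)(1+\tau)L$. Theorem 2 shows that no estimator is useful on the neurons with $s_n\le 2L/((1+\varepsilon)(1+\tau))$. When $\tau\to0$ the bounds meet, so the fast algorithm is statistically optimal. For Gaussian shapes it handles at least $\log(1+P)$ times as many neurons as the Lasso.

Several ingredients come from multiuser information theory. Log-determinant conditions indexed by subsets describe Gaussian multiple access channels [5,6] and their largest decodable set of users [7]. Successive cancellation with whitened filters attains the total capacity [8]. These results need each user to encode long blocks, whereas a neuron repeats one short waveform.

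For sparse signals and independent Gaussian designs, successive cancellation has been analysed with a designed power profile by Fletcher, Rangan and Goyal [9] and by Joseph and Barron [10]. The first of these papers sets shifted codewords aside because they are not independent. Spatial coupling [11] reaches information-theoretic limits with designed random matrices [12,13], and Truhachev and Schlegel [14] obtain the coupling from time offsets between coded streams. Daniels et al. [15] analyse message passing for random circulant convolutions and find the same behaviour as for dense matrices. The all-or-nothing phenomenon is known for sparse regression with independent Gaussian design [16]. In spike sorting nothing can be designed: the shapes are fixed, unequal, and reused at every time. We show that a suitable choice of decision delays replaces the design.

Section 2 presents the model and Section 3 the algorithm. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6.

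## 2 Physical model & information

### 2.1 Convolutional model

There are $N$ neurons and $E$ electrodes. Neuron $n$ has a known shape $W_n\in\mathbb R^{E\times\ell}$. We write $[N]=\{1,\dots,N\}$, $J=[N]\times\mathbb Z$ and $J_T=[N]\times[T]$. For $j=(n,t)\in J$, let $h_j\in\ell^2([E]\times\mathbb Z)$ be the shape $W_n$ placed on the samples $t,\dots,t+\ell-1$. We observe

$$y=\sum_{j\in J_T}a_jh_j+\xi. \tag{1}$$

The noise $\xi$ has independent standard Gaussian entries on the samples $1,\dots,T+\ell-1$ and is zero elsewhere. The activations are independent of each other and of $\xi$, and $a_j$ is Bernoulli with known parameter $p_j=p_n$. An index with $a_j=1$ is a *spike*. As in [4], there is no spike before time 1.

For $A\subset[N]$ put $p(A)=\sum_{n\in A}p_n$. For $U\subset J$ put

$$Q_U=\mathrm{Id}+\sum_{j\in U}p_jh_jh_j^\top .$$

This operator bounds the covariance of the noise together with the activations in $U$. The power of a single time step is

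$$\tau=\sup_{t_1,\dots,t_N\in\mathbb Z}\Big\|\sum_{n=1}^Np_n\,h_{n,t_n}h_{n,t_n}^\top\Big\|_{\rm op}.$$

### 2.2 Effective signal-to-noise ratio of a neuron

Let $\widehat W_n(\theta)\in\mathbb C^E$ be the Fourier transform in time of $W_n$. Define

$$S_A(\theta)=\sum_{n\in A}p_n\widehat W_n(\theta)\widehat W_n(\theta)^*,\qquad F(A)=\frac1{2\pi}\int_0^{2\pi}\log\det\big(\mathrm{Id}+S_A(\theta)\big)\,d\theta .$$

The recording carries at most about $F(A)/2$ nats per time step on the neurons of $A$. Their spike trains have entropy about $Lp(A)$ per time step.

The function $F$ is nondecreasing and submodular. For $x\ge0$, the function $A\mapsto F(A)-xp(A)$ therefore has a largest minimizer $A_x$. The sets $A_x$ increase with $x$ and are right-continuous; they form the principal partition of $F$ [17]. We define

$$s_n=\min\{x\ge0:\ n\in A_x\},\qquad\text{so that}\qquad A_x=\{n:\ s_n\le x\}.$$

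One always has $s_n\le\|W_n\|^2$, the signal-to-noise ratio of an isolated spike.

### 2.3 Assumptions

We consider a sequence of problems with $p\to0$. We fix a constant $K\ge2$ and sequences $\omega$ and $\mu$ with

$$L\le\omega\le p^{-o(1)},\qquad \mu=o(1/L).$$

**Assumption 1 (Orders of magnitude).** $p/K\le p_n\le p$, $\ NT\le p^{-K}$, $\ \ell\le\omega$ and $\ell=o(T)$.

**Assumption 2 (Spatial localization).** Call two electrodes linked if some neuron has a nonzero shape on both. Each electrode is linked to at most $\omega$ electrodes and records at most $\omega/p$ neurons.

**Assumption 3 (Shapes).**

- **3.a** (Bounded power) $\|h_j\|^2\le KL$ for all $j$, and $Q_J\preceq K\,\mathrm{Id}$.
- **3.b** (No duplicates) $\langle h_i,h_j\rangle\le(1-1/K)\|h_i\|\|h_j\|$ for $i\ne j$.
- **3.c** (Few strong correlations) For each $j$, at most $\omega$ indices $i$ satisfy $|\langle h_i,h_j\rangle|>\mu$.

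Assumption 2 allows the neurons to form one connected cluster over a whole array, which is the supercritical case of [4]. The overlapping shifts of a shape can be counted among the exceptions in 3.c, so its autocorrelation may be any constant below one. For shapes of energy of order $L$, Assumption 3.c asks the remaining correlations to be $o(L^{-2})$. The condition of [4] asks for order $1/N$ in a connected cluster. These assumptions define an asymptotic regime, and we do not claim that recorded waveforms satisfy them.

## 3 Sliding window cancellation algorithm

Fix $\varepsilon\in(0,1)$. From now on, the constants in $O(\cdot)$ depend only on $K$ and $\varepsilon$ unless stated otherwise. Put

$$\eta=\frac{\varepsilon}{16K^2},\qquad \Gamma=(2+\varepsilon)L,\qquad \beta=\max\big(\sqrt{2KL\mu},\,1/L\big)=o(1).$$

Let $k_0$ be the least integer with $(1-1/K)^{k_0}\le\eta$, and put

$$\Lambda=\lceil k_0\ell/\eta\rceil,\qquad D=\Lambda\Big(2+\Big\lceil\frac{\log(KN/\eta)}{\log(1+\eta)}\Big\rceil\Big)=O(\ell\log 2N).$$

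### 3.1 Local filters and delays

We replace $Q_U^{-1}$ by the polynomial $M_U=K^{-1}\sum_{k=0}^{k_0-1}(\mathrm{Id}-Q_U/K)^k$. Since $\mathrm{Id}\preceq Q_U\preceq K\,\mathrm{Id}$,

$$(1-\eta)Q_U^{-1}\preceq M_U\preceq Q_U^{-1},\qquad M_UQ_UM_U\preceq M_U. \tag{2}$$

For $i\in J_T$, the *window* $\mathcal W(i)$ consists of the $k\in J_T$ that satisfy two conditions: their time differs from that of $i$ by less than $k_0\ell$, and they are recorded within $k_0$ links of an electrode recording $i$. For other $k\in J_T$ we have $\langle M_Uh_i,h_k\rangle=\langle h_i,h_k\rangle=0$. By Assumptions 1 and 2,

$$|\mathcal W(i)|\le\omega^{O(1)}/p.$$

Each neuron receives a delay $d_n\in\{0,\dots,D,\infty\}$. The index $j=(n,t)$ is decided in round $\nu(j)=t+d_n$. Neurons with infinite delay are never decided and remain as background. The indices still undecided at the start of round $\nu$ are

$$V_\nu(d)=\{(n,t)\in J:\ t+d_n\ge\nu\}.$$

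By translation invariance, every decision on neuron $n$ is made at the same signal-to-interference ratio

$$\gamma_n(d)=\langle h_{n,-d_n},M_{V_0(d)}h_{n,-d_n}\rangle .$$

**Algorithm 1 (Choice of the delays).**

1. Set $d\leftarrow0$.
2. While some $n$ with $d_n<\infty$ has $\gamma_n(d)<\Gamma$, replace $d_n$ by $d_n+1$ if $d_n<D$, and by $\infty$ otherwise.
3. Return $d$ and $\hat B=\{n:\ d_n<\infty\}$.

This iteration does not use the data. It is modelled on monotone power control [18], with delays in place of powers. From here on $d$ is its output, and we abbreviate $V_\nu=V_\nu(d)$, $Q_\nu=Q_{V_\nu}$ and $M_\nu=M_{V_\nu}$.

### 3.2 Online decisions

Two distinct indices $i,j$ are *confusable* if $|\langle h_i,Xh_j\rangle|>\beta$ for some operator $X$ of the form

$$M_\nu\qquad\text{or}\qquad M_\nu Q_{\max(\nu,\nu')}M_{\nu'},\qquad \nu,\nu'\in\mathbb Z .$$

This relation is symmetric and invariant under time shifts. It defines a graph on $J_T$, and all distances between indices refer to this graph. We write $\mathcal N[j]$ for the set formed by $j$ and its neighbours.

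**Algorithm 2 (Sliding window cancellation).**

1. Set $\hat a\leftarrow0$ and $r\leftarrow y-\sum_{j\in J_T}p_jh_j$, computed as the samples arrive.
2. For $\nu=1,\dots,T+D$, do the following.
   - Examine one after another the $j\in J_T$ with $\nu(j)=\nu$. *Accept* $j$, that is, set $\hat a_j\leftarrow1$, if both conditions hold:
     - (a) no index within distance 2 of $j$ has been accepted;
     - (b) $|\langle M_\nu h_i,\,r-h_j\rangle|\le\eta L$ for all $i\in\mathcal N[j]$.
   - Update $r\leftarrow r-\sum_{\nu(j)=\nu}(\hat a_j-p_j)h_j$.

**Principle of the algorithm.** Earlier spikes have been subtracted, so the beginning of a waveform sees less interference than its end. The filter $M_\nu$ exploits this. A longer delay lets a neuron benefit from more cancellations, at the expense of the others, and Algorithm 1 balances these effects. Test (b) checks that a spike at $j$ explains the residual in every direction with which $j$ could be confused. Rule (a) stops a false detection from starting a chain of further ones.

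## 4 Mathematical results

### 4.1 Neurons that can be sorted

**Theorem 1.** *Let Assumptions 1–3 hold and fix $\varepsilon\in(0,1)$. There is $c>0$, depending only on $K$ and $\varepsilon$, such that the following holds for $p$ small enough.*

1. *The set $\hat B$ contains every neuron with $s_n>2(1+\varepsilon)(1+\tau)L$.*
2. *For every $j\in\hat B\times[T]$, we have $\mathbb P(\hat a_j\ne a_j)\le p^{1+c}$.*
3. *After a preprocessing of cost $(N\omega)^{O(1)}$, Algorithm 2 uses $NT\omega^{O(1)}$ arithmetic operations. It decides $(n,t)\in\hat B\times[T]$ from the samples up to time $t+O(\ell\log2N)$.*

For each neuron of $\hat B$, the expected number of misses and false detections is thus a fraction $O(p^c)$ of its expected number of spikes. This holds whatever the strength of the unsorted background within the assumptions.

### 4.2 Neurons that cannot be sorted

**Theorem 2.** *Let Assumptions 1–3 hold, fix $\varepsilon\in(0,1)$, and let*

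$$A=\Big\{n:\ s_n\le\frac{2L}{(1+\varepsilon)(1+\tau)}\Big\}.$$

*Every $\{0,1\}$-valued estimator $\tilde a$, even one that is given the spike trains of all neurons outside $A$, satisfies*

$$\sum_{j\in A\times[T]}\mathbb P(\tilde a_j\ne a_j)\ge(1-o(1))\,Tp(A).$$

The estimator $\tilde a=0$ makes $Tp(A)$ errors on average. No positive fraction of these errors can be avoided, even with unlimited computation and the whole recording at hand.

The two theorems identify the optimal risk.

**Corollary 1.** *Let Assumptions 1–3 hold with $\tau\to0$. Suppose that, for some fixed $\delta\in(0,1)$, the neurons with $|s_n/(2L)-1|\le\delta$ carry a vanishing fraction of $p([N])$. Then the smallest expected number of errors among all estimators is*

$$T\,p\big(\{n:\ s_n<2L\}\big)+o\big(Tp([N])\big),$$

*and Algorithm 2 with $\varepsilon=\delta/2$ attains it.*

If $\tau$ does not vanish, the two thresholds differ by a factor $(1+\tau)^2$, and we do not close this gap. For $\ell=1$ the model consists of independent sparse regressions, where a gap between efficient and optimal estimation is believed to exist [19].

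### 4.3 Exact recovery

**Corollary 2.** *Let Assumptions 1–3 hold, with $s_n>2(1+\varepsilon)(1+\tau)L$ for all $n$. Suppose also that $pNT\ge1$, that $\max_{i\ne j}|\langle h_i,h_j\rangle|=o(L)$, and that*

$$\min_n\|W_n\|\ge(1+\varepsilon)\Big(\sqrt{2\log(NT)}+\sqrt{2\log(pNT)}\Big).$$

*Then, with probability tending to one, the spikes are exactly the indices $j\in J_T$ for which*

$$\Big\langle h_j,\ y-\sum_{k\ne j}\hat a_kh_k\Big\rangle>(1+\varepsilon/2)\,\|h_j\|\sqrt{2\log(NT)}.$$

Up to the factor $1+\varepsilon$, this energy condition is the classical boundary for exact recovery with orthogonal columns of equal norm [20].

## 5 Comparison with the Lasso on Gaussian shapes

Let $p_n=p$, and draw the entries of the shapes independently from the centred Gaussian law with variance $v$. Suppose that

$$\ell\to\infty,\qquad L^5\ll E\ell\le p^{-o(1)},\qquad \ell\ll T\le p^{-O(1)}.$$

The number of electrodes may stay fixed, as for a tetrode. Suppose also that the signal-to-noise ratio per sample and the load,

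$$P=Np\ell v\qquad\text{and}\qquad\alpha=\frac{2NpL}{E},$$

converge to positive constants, which we denote by the same letters. A Lasso solution is a minimizer of $\|y-\sum_jb_jh_j\|^2+2\lambda\|b\|_1$ over $b\in\mathbb R^{J_T}$, with $\lambda>0$.

**Proposition 1.** *With probability tending to one over the shapes, Assumptions 1–3 hold with $\tau=o(1)$, and the following statements hold.*

1. *If $\alpha<\log(1+P)$, then $\hat B=[N]$ for all small enough fixed $\varepsilon$.*
2. *If $\alpha>\log(1+P)$, then every estimator makes at least $(1-o(1))NpT$ errors on average.*
3. *For any choice of $\lambda$ and of a Lasso solution, possibly depending on the data, the expected number of spikes with a positive coefficient is at most $\big(\tfrac12+\tfrac1{2\sqrt\alpha}+o(1)\big)NpT$.*

In the range $1<\alpha<\log(1+P)$, Algorithm 2 sorts every neuron, while the Lasso misses a fixed fraction of the spikes. Tuning $\lambda$ or thresholding the solution cannot repair this. The barrier $\alpha=1$ is the convolutional counterpart of the Lasso threshold for independent Gaussian designs [21].

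For these shapes the largest correlation between different neurons is at least of order $(E\ell)^{-1/2}$. The condition of [4] therefore limits $N$ to $O(\sqrt{E\ell})=p^{-o(1)}$. The true limit is

$$N\sim\frac{E\log(1+P)}{2p\log(1/p)}=p^{-1+o(1)} .$$

## 6 Proofs

### 6.1 Two preliminary lemmas

For $C\subset[N]$ and a finite set $X\subset([N]\setminus C)\times\mathbb Z$, put

$$\varphi_C(X)=\log\det\Big(\mathrm{Id}+\big(\sqrt{p_ip_j}\,\langle h_i,Q_{C\times\mathbb Z}^{-1}h_j\rangle\big)_{i,j\in X}\Big).$$

In particular $\varphi(X):=\varphi_\emptyset(X)=\log\det Q_X$. The function $\varphi$ is nondecreasing, and it is additive over mutually orthogonal families of columns.

**Lemma 1.** *If $A\cap C=\emptyset$ and $s\ge1$, then*

$$\varphi_C(A\times[s])\ge s\big(F(A\cup C)-F(C)\big),\qquad \varphi(A\times[s])\le(s+\ell)F(A).$$

*Proof.* We use the block Szegő theorem [22]. If $f$ is a continuous positive definite matrix symbol with Toeplitz sections $T_s(f)$, then $s^{-1}\log\det T_s(f)\to(2\pi)^{-1}\int\log\det f$.

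The matrix defining $\varphi_C(A\times[s])$ is such a section. Its symbol has determinant $\det(\mathrm{Id}+S_{A\cup C})/\det(\mathrm{Id}+S_C)$. By Fischer's inequality, $s\mapsto\varphi_C(A\times[s])$ is subadditive. Each ratio $\varphi_C(A\times[s])/s$ is therefore at least the limit, which is the first bound.

The set $A\times[k(s+\ell)]$ contains $k$ mutually orthogonal translates of $A\times[s]$. Dividing by $k$ and letting $k\to\infty$ gives the second bound. ∎

**Lemma 2.** *If $\|u\|^2\le KL$, then at most $\omega^{O(1)}$ indices $i$ satisfy $|\langle u,h_i\rangle|>\beta$. Moreover, the confusability graph has degrees at most $\omega^{O(1)}$.*

*Proof.* Take any finite family of such indices. By 3.c, we can keep a fraction $1/(\omega+1)$ of them whose pairwise inner products are at most $\mu$ in absolute value. Let $k\ge1$ be the number kept. With suitable signs,

$$k^2\beta^2\le\Big\langle u,\sum\pm h_i\Big\rangle^2\le KL\,(kKL+k^2\mu)\le kK^2L^2+k^2\beta^2/2 .$$

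Hence $k\le2K^2L^4$, which proves the first claim.

The operators $X$ of Section 3.2 have norm at most one. Indeed, (2) gives $\|Q_{\max(\nu,\nu')}^{1/2}M_\nu\|_{\rm op}\le1$. For fixed $j$, the vector $Xh_j$ involves only columns whose time is within $O(\ell)$ of that of $j$. The finite rounds of these columns lie in an interval of length $O(D+\ell)$. So $Xh_j$ takes $O((D+\ell)^2)=\omega^{O(1)}$ values as $X$ varies. Apply the first claim to each of them. ∎

### 6.2 Proof of Theorem 1, part 1

Let $x=2(1+\varepsilon)(1+\tau)L$, $C=A_x$ and $B=[N]\setminus C$. Since $C$ is a minimizer,

$$F(A\cup C)-F(C)\ge xp(A)\qquad\text{for all }A\subset B.$$

**A potential for the delays.** Put $M=M_{C\times\mathbb Z}$, $g_j=M^{1/2}h_j$ and

$$\psi(X)=\log\det\Big(\mathrm{Id}+\sum_{j\in X}p_jg_jg_j^\top\Big).$$

The vectors $g_i,g_j$ are orthogonal when their times differ by at least $k_0\ell$. By (2) and the concavity of the logarithm, $\psi\ge(1-\eta)\varphi_C$. Lemma 1 then gives

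$$\psi(A\times[s])\ge(1-\eta)\,s\,x\,p(A)\qquad\text{for all }A\subset B. \tag{3}$$

Fix a horizon $T'\ge1$. For $d\in\mathbb Z_{\ge0}^B$, define

$$U(d)=\{(n,t):\ n\in B,\ -d_n<t\le T'\},\qquad \Phi(d)=\psi(U(d))-(1-3\eta)x\sum_{n\in B}p_nd_n .$$

Write $B_k=\{n\in B:\ d_n\ge k\}$, and let $d\wedge k$ be $d$ truncated at level $k\ge0$. The set $U(d)$ contains $U(d\wedge k)$ and the blocks

$$B_{k+b\Lambda}\times\{t:\ -k-b\Lambda<t\le-k-(b-1)\Lambda-k_0\ell\},\qquad b\ge1 .$$

The corresponding families of vectors $g_j$ are mutually orthogonal, and each block has duration at least $(1-\eta)\Lambda$. Also,

$$\sum_np_n(d_n-k)_+=\sum_{k'>k}p(B_{k'})\le\Lambda\sum_{b\ge0}p(B_{k+b\Lambda}).$$

Using (3) and $(1-\eta)^2-(1-3\eta)\ge\eta$, we obtain

$$\Phi(d)-\Phi(d\wedge k)\ge x\Lambda\Big(\eta\sum_{b\ge1}p(B_{k+b\Lambda})-p(B_k)\Big). \tag{4}$$

**Minimizers are bounded.** With $k=0$, (4) shows that $\Phi(d)\to\infty$ as $\max_nd_n\to\infty$. Let $d$ be a minimizer, and put $u_b=\sum_{b'\ge b}p(B_{b'\Lambda})$. Taking $k=b\Lambda$ in (4) gives

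$$\eta u_{b+1}\le p(B_{b\Lambda})=u_b-u_{b+1}.$$

Thus $u_1\le Np/\eta$ and $u_{b+1}\le u_b/(1+\eta)$. For $b=D/\Lambda$ this gives $u_b<p/K$. Hence $B_D$ is empty.

**Minimizers give good filters.** Increasing $d_n$ by one adds $j=(n,-d_n)$ to $U(d)$ and cannot decrease $\Phi$. By the matrix determinant lemma,

$$\log\Big(1+p_n\Big\langle h_j,\Big(M^{-1}+\sum_{i\in U(d)}p_ih_ih_i^\top\Big)^{-1}h_j\Big\rangle\Big)\ge(1-3\eta)xp_n .$$

Since $M^{-1}\succeq Q_{C\times\mathbb Z}$, it follows that $\langle h_j,Q^{-1}_{(C\times\mathbb Z)\cup U(d)}h_j\rangle\ge(1-3\eta)x$.

Some vector $d^*\in\{0,\dots,D\}^B$ is a minimizer for infinitely many $T'$. Extend it by $\infty$ on $C$. As $T'\to\infty$, the operators above converge strongly to $Q_{V_1(d^*)}^{-1}$.

The set $V_0(d^*)\setminus V_1(d^*)$ contains at most one index per neuron. Therefore $Q_{V_0(d^*)}\preceq(1+\tau)Q_{V_1(d^*)}$. For all $n\in B$ and $j=(n,-d_n^*)$, we conclude that

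$$(1-\eta)\langle h_j,Q_{V_0(d^*)}^{-1}h_j\rangle\ge2(1-4\eta)(1+\varepsilon)L\ge\Gamma. \tag{5}$$

**Algorithm 1 stays below $d^*$.** Suppose that its current vector satisfies $d\le d^*$, and that $d_n=d_n^*$ for some $n\in B$. Then $V_0(d)\subset V_0(d^*)$, so (2) and (5) give $\gamma_n(d)\ge\Gamma$. The delay $d_n$ is therefore not increased. By induction $d\le d^*$ throughout, and $B\subset\hat B$. ∎

### 6.3 Proof of Theorem 1, parts 2 and 3

For $j=(n,t)$ with $n\in\hat B$, write $\gamma_j=\gamma_n(d)\ge\Gamma$. For $i\in J_T$ and $\nu\in\mathbb Z$, define

$$Z_{\nu,i}=\langle M_\nu h_i,\xi\rangle+\sum_{k\in(J_T\cap V_\nu)\setminus\mathcal N[i]}(a_k-p_k)\langle M_\nu h_i,h_k\rangle .$$

These variables do not depend on the decisions of the algorithm.

**Lemma 3.** *Fix an integer $m$. Let $i_1,\dots,i_m\in J_T$ be distinct and pairwise non-confusable. Let $\nu_l\in\mathbb Z$ and $|\theta_l|\le1$, and let $X\subset J_T$ have at most $m$ elements. Uniformly in these choices,*

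$$\mathbb E\Big[\exp\Big(\sum_l\theta_lZ_{\nu_l,i_l}\Big)\ \Big|\ a_k=1\text{ for }k\in X\Big]\le\exp\Big(\frac12\sum_l\theta_l^2\langle h_{i_l},M_{\nu_l}h_{i_l}\rangle+o(L)\Big).$$

*Proof.* The exponent equals $\langle f,\xi\rangle+\sum_kc_k(a_k-p_k)$, where $f=\sum_l\theta_lM_{\nu_l}h_{i_l}$ and $|c_k|\le m\beta=o(1)$. Each conditioned variable contributes a factor at most $e^{m\beta}$. Each of the others contributes a factor at most

$$\exp\big(p_k(e^{c_k}-1-c_k)\big)\le\exp\big((1+o(1))p_kc_k^2/2\big).$$

For $k\in J$ put $c_k'=\sum_l\theta_l\mathbf 1_{\{k\in V_{\nu_l}\}}\langle M_{\nu_l}h_{i_l},h_k\rangle$. By Lemma 2, $c_k=c_k'$ for all but $\omega^{O(1)}$ indices of $J_T$. Hence

$$\|f\|^2+\sum_{k\in J_T}p_kc_k^2\le\|f\|^2+\sum_{k\in J}p_kc_k'^2+o(1)=\sum_{l,l'}\theta_l\theta_{l'}\langle h_{i_l},M_{\nu_l}Q_{\max(\nu_l,\nu_{l'})}M_{\nu_{l'}}h_{i_{l'}}\rangle+o(1).$$

The off-diagonal terms are at most $\beta$ in absolute value. By (2), the diagonal terms are at most $\theta_l^2\langle h_{i_l},M_{\nu_l}h_{i_l}\rangle\le KL$. ∎

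**Exceptional indices.** We use the following terms.

- An index $j$ with finite round is *loud* if $Z_{\nu(j),j}\ge\gamma_j-2\eta L$.
- A spike is *crowded* if there is another spike within distance 3.
- A spike is *noisy* if $|Z_{\nu(j),i}|>\eta L/2$ for some $i,j$ within distance 2 of it, with $\nu(j)<\infty$.
- A spike is *safe* if it is neither crowded nor noisy, and *unsafe* otherwise.

No loud index lies within distance 2 of a safe spike, since $\gamma_j-2\eta L>\eta L/2$.

Put $c_0=\eta^2/(8K)$. For every fixed $m\ge1$, Lemmas 2 and 3 give four bounds.

1. Given $m$ pairwise non-confusable indices, all are loud with probability at most $p^{m(1+\varepsilon/4)-o(1)}$. This is Chernoff's bound with $\theta_l=1$, because $\Gamma/2-2\eta L\ge(1+\varepsilon/4)L$.
2. Given $m$ indices at mutual distances at least 7, all are crowded spikes with probability at most $p^{2m-o(1)}$. There are $\omega^{O(m)}$ choices of partners, and the $2m$ indices involved are distinct.
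3. Given $m$ indices at mutual distances at least 7, all are noisy spikes with probability at most $p^{m(1+c_0)-o(1)}$. They are spikes with probability at most $p^m$. Conditionally on this, take a union bound over the $\omega^{O(m)}$ choices of pairs $(i,j)$ and of signs. The chosen indices $i$ are distinct and pairwise non-confusable, so Lemma 3 applies with $\theta_l=\pm\eta/(2K)$.
4. A given ball of radius 6 contains at least $m$ spikes with probability at most $p^{m-o(1)}$.

Now fix $m$ with $mc_0\ge K+3$. Let $\mathcal W^+(i)$ be $\mathcal W(i)$ together with the neighbours of its elements, so that $|\mathcal W^+(i)|\le p^{-1-o(1)}$. Let $\Omega$ be the event that no set $\mathcal W^+(i)$ contains a configuration as in 1, 2 or 3, and that every ball of radius 6 contains fewer than $m$ spikes. Since $NT\le p^{-K}$, a union bound gives $\mathbb P(\Omega^c)\le p^2$ for small $p$.

On $\Omega$, each $\mathcal W^+(i)$ contains at most $2m^2$ unsafe spikes. Indeed, a maximal 7-separated family of its crowded spikes has fewer than $m$ members, and the balls of radius 6 around them cover all its crowded spikes. The same argument applies to noisy spikes.

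**Errors do not propagate.** An *error* is an examined index with $\hat a_j\ne a_j$. We prove by induction along the execution that, on $\Omega$, every error has one of three types:

- (E1) an accepted loud index;
- (E2) an accepted neighbour of an unsafe spike;
- (E3) a rejected unsafe spike.

Assume this for all decisions made so far. It has two consequences.

First, no error so far lies within distance 2 of a safe spike. Type (E1) is excluded because the spike is not noisy. Types (E2) and (E3) are excluded because it is not crowded.

Second, each window contains at most $5m^2$ errors. By rule (a), accepted indices are at mutual distances at least 3. So a window contains fewer than $m$ errors of type (E1), and each unsafe spike accounts for at most two errors of the other types.

Let $j$ be the next index, and let $\nu=\nu(j)$. Put $b_k=a_k$ if $\nu(k)\ge\nu$, and $b_k=a_k-\hat a_k$ otherwise. The current residual is

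$$r=\xi+\sum_{\nu(k)\ge\nu}(a_k-p_k)h_k+\sum_{\nu(k)<\nu}b_kh_k ,$$

with sums over $J_T$. Therefore, uniformly in $i\in J_T$,

$$\langle M_\nu h_i,r\rangle=Z_{\nu,i}+\sum_{k\in\mathcal N[i]}b_k\langle M_\nu h_i,h_k\rangle+o(1). \tag{6}$$

The remainder is at most $p\,\omega^{O(1)}+5m^2\beta$. Its first term comes from the means $p_k$ on $\mathcal N[i]$, and its second from the errors outside $\mathcal N[i]$.

There are three cases to consider.

*Case 1: $j$ is a safe spike.* There is no other spike and no error within distance 2 of $j$. So (a) holds, and $b_k=0$ for all $k\ne j$ within this distance. For $i\in\mathcal N[j]$, (6) gives $|\langle M_\nu h_i,r-h_j\rangle|\le\eta L/2+o(1)$. Hence $j$ is accepted. Any rejected spike thus has type (E3).

*Case 2: $j$ is accepted and $\mathcal N[j]$ contains no spike.* By (a), no neighbour of $j$ has been accepted, so $b_k=0$ on $\mathcal N[j]$. Test (b) with $i=j$ and (6) give $Z_{\nu,j}\ge\gamma_j-\eta L-o(1)$. Hence $j$ is loud and has type (E1).

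*Case 3: $j$ is accepted, $a_j=0$, and some neighbour $k$ is a spike.* Suppose that $k$ is safe. By (a) it has not been accepted, and by the induction hypothesis it has not been rejected. So it has not been examined, and $b_k=1$. All other indices $k'$ within distance 2 of $k$ have $b_{k'}=0$. For $i\in\{j,k\}$, test (b) and (6) give

$$|\langle M_\nu h_i,h_k-h_j\rangle|\le3\eta L/2+o(1).$$

Combining the two inequalities yields

$$\langle h_k-h_j,M_\nu(h_k-h_j)\rangle\le3\eta L+o(1).$$

On the other hand, 3.b implies $\|h_k-h_j\|^2\ge\|h_j\|^2/K$, and $\|h_j\|^2\ge\gamma_j\ge2L$. By (2), the left side is at least $2(1-\eta)L/K^2$. This contradicts $\eta\le1/(16K^2)$. So $k$ is unsafe and $j$ has type (E2).

This completes the induction.

**Error probability.** An error at $j$ requires that $\Omega$ fails, that $j$ is loud, or that $\mathcal N[j]$ contains an unsafe spike. Bounds 1–3 with $m=1$ give

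$$\mathbb P(\hat a_j\ne a_j)\le p^2+p^{1+c_0-o(1)}.$$

Part 2 follows with $c=c_0/2$.

**Complexity.** Algorithm 1 makes at most $N(D+1)$ increments. Each $\gamma_n(d)$ and each filter can be computed in $(N\omega)^{O(1)}$ operations. By translation invariance and Lemma 2, only $N\omega^{O(1)}$ filters are needed to build the graph and to run the tests.

Each decision involves $\omega^{O(1)}$ indices and filters, and each filter or shape has $\omega^{O(1)}$ nonzero entries. Confusable indices have times within $2k_0\ell$ of each other. Round $\nu$ therefore uses no sample beyond time $\nu+3k_0\ell$. Since $\nu(n,t)\le t+D$, part 3 follows. ∎

### 6.4 Proof of Theorem 2

Let $x=2L/((1+\varepsilon)(1+\tau))$, so that $A=A_x$. We may assume that $A\ne\emptyset$. Subtract from $y$ the known contribution of the other neurons. From now on $a$ is indexed by $J_A=A\times[T]$.

The idea is to reveal a random superset of the spikes, and to show that $y$ carries almost no information about it. Auxiliary labels serve a related purpose in the planted matching problem of [23].

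Put $x'=(1+\varepsilon/2)x$ and $\delta=\varepsilon/(2+2\varepsilon)$, so that $(1+\tau)x'=2(1-\delta)L$. Fix $\zeta\in(0,1/2)$, which will tend to zero last. The constants in $O(\cdot)$ do not depend on $\zeta$.

**Step 1: an order in which almost no index is easy.** Let $\Lambda'=\lceil\ell/\zeta\rceil$, $b_0=\lceil1/\zeta\rceil$ and $D'=b_0\Lambda'$. Let $d\in\{0,\dots,D'\}^A$ minimize

$$\Phi(d)=\varphi(U(d))-x'\sum_{n\in A}p_nd_n,\qquad U(d)=\{(n,t):\ n\in A,\ -d_n<t\le0\}.$$

Put $C_k=\{n\in A:\ d_n\ge k\}$. The set $U(d)$ contains the mutually orthogonal blocks

$$C_{b\Lambda'}\times\{t:\ -b\Lambda'<t\le-(b-1)\Lambda'-\ell\},\qquad 1\le b\le b_0 .$$

With Lemma 1, this gives

$$\varphi(U(d))\ge(\Lambda'-\ell)\sum_{b=1}^{b_0}F(C_{b\Lambda'}),\qquad \sum_np_nd_n\le\Lambda'p(A)+\Lambda'\sum_{b=1}^{b_0}p(C_{b\Lambda'}).$$

Since $A$ minimizes $F-xp$, every $C\subset A$ satisfies $F(C)\le F(A)\le xp(A)$ and

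$$F(C)-x'p(C)\ge F(A)-x'p(A)+(x'-x)\,p(A\setminus C).$$

Consequently

$$\Phi(d)\ge D'\big(F(A)-x'p(A)\big)+D'(x'-x)\,p(A\setminus C_1)-(b_0\ell+\Lambda')x'p(A).$$

Comparing $d$ with the constant vector $D'$ and using Lemma 1, we also have

$$\Phi(d)\le D'\big(F(A)-x'p(A)\big)+\ell x'p(A).$$

Since $b_0\ell+\Lambda'+\ell\le3\zeta D'$, we conclude that

$$p(A\setminus C_1)=O(\zeta)\,p(A). \tag{7}$$

For $n\in C_1$, decreasing $d_n$ by one removes $j=(n,1-d_n)$ from $U(d)$ and cannot decrease $\Phi$. Thus

$$x'p_n\ge-\log\big(1-p_n\langle h_j,Q_{U(d)}^{-1}h_j\rangle\big)\ge p_n\langle h_j,Q_{U(d)}^{-1}h_j\rangle. \tag{8}$$

Order the indices $(n,t)\in J_A$ by increasing $t+d_n$, breaking ties arbitrarily. For the rest of this proof, put

$$Q_{>j}=Q_{\{i\in J_A:\ i>j\}},\qquad\gamma_j=\langle h_j,Q_{>j}^{-1}h_j\rangle\le KL.$$

Call $j=(n,t)$ *regular* if $n\in C_1$ and $D'\le t\le T-D'$. For such $j$, the translate of $U(d)$ by $t+d_n-1$ lies in $J_A$. Apart from at most one index per neuron, it consists of indices after $j$. Its operator $Q$ is therefore at most $(1+\tau)Q_{>j}$. By (8),

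$$\gamma_j\le(1+\tau)x'=2(1-\delta)L\qquad\text{for regular }j. \tag{9}$$

The matrix determinant lemma and Lemma 1 give

$$\sum_jp_j\gamma_j\ge\sum_j\log(1+p_j\gamma_j)=\varphi(J_A)\ge TF(A).$$

By (7) and $D'=o(T)$, for small $p$ we obtain

$$\sum_{j\ \rm regular}p_j\gamma_j\ge TF(A)-O(\zeta)LTp(A). \tag{10}$$

**Step 2: side information.** Let $q=p^\delta$ and $\sigma_j=\max(a_j,e_j)$, where the $e_j$ are independent Bernoulli variables of parameter $q$, independent of everything else. Then

$$q\le\mathbb P(\sigma_j=1)\le2q,\qquad\mathbb P(a_j=1\mid\sigma_j=1)\le p^{1-\delta}.$$

Fix a regular $j$, and put $f=Q_{>j}^{-1}h_j$. Write

$$z_j=\Big\langle f,\ y-\sum_{i<j}a_ih_i-\sum_{i>j}p_ih_i\Big\rangle=\gamma_ja_j+Z_j,\qquad\chi_j=\mathbf 1_{\{z_j\ge\gamma_j-\zeta L\}}.$$

The variable $Z_j$ is centred, is independent of $(a_j,\sigma_j)$, and has variance at most $\gamma_j\le KL$. Chebyshev's inequality gives $\mathbb P(\chi_j=1\mid a_j=1)=1-o(1)$.

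By Lemma 2, at most $\omega^{O(1)}$ indices $i>j$ have $|\langle f,h_i\rangle|>\beta$. With probability at least $1-p^{1-o(1)}$ none of them is a spike, and they then contribute $o(1)$ to $Z_j$. The sum $Z_j'$ of the other terms satisfies $\mathbb Ee^{Z_j'}\le e^{\gamma_j/2+o(L)}$, by the Bernoulli estimate used in Lemma 3. Since $p^{1-\delta}\le e^{-\gamma_j/2}$ by (9), we obtain

$$\mathbb P(\chi_j=1\mid\sigma_j=1)\le p^{1-\delta}+\mathbb P(Z_j\ge\gamma_j-\zeta L)\le\exp\big(-\gamma_j/2+\zeta L+o(L)\big).$$

Let $I$ denote mutual information. The binary relative entropy satisfies $\mathrm{kl}(u,w)\ge u\log(1/w)-\log2$. Keeping only the term $a_j=1$ in the conditional mutual information gives

$$I(a_j;\chi_j\mid\sigma_j)\ge p_j\,\mathrm{kl}\big(\mathbb P(\chi_j=1\mid a_j=1),\,\mathbb P(\chi_j=1\mid\sigma_j=1)\big)\ge p_j\big(\gamma_j/2-\zeta L-o(L)\big).$$

The pairs $(a_j,\sigma_j)$ are independent, and $\chi_j$ is a function of $y$ and $a_{<j}$. The chain rule and (10) therefore yield

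$$I(a;y\mid\sigma)=\sum_jI(a_j;y\mid a_{<j},\sigma)\ge\sum_{j\ \rm regular}I(a_j;\chi_j\mid\sigma_j)\ge\tfrac12TF(A)-O(\zeta)LTp(A).$$

The Gaussian law maximizes entropy for a given covariance, so

$$I(a;y)\le\tfrac12\varphi(J_A)\le\tfrac12(T+\ell)F(A).$$

Given $a$, the variables $\sigma$ and $y$ are independent. Hence $I(\sigma;y)=I(a;y)-I(a;y\mid\sigma)$. Using $F(A)\le2Lp(A)$ and $\ell=o(T)$, and then letting $\zeta\to0$, we find

$$I(\sigma;y)=o\big(LTp(A)\big). \tag{11}$$

**Step 3: no useful estimator.** The $\sigma_j$ are independent, so data processing gives $\sum_jI(\sigma_j;\tilde a_j)\le I(\sigma;y)$. Put $\kappa=\log(1/(2q))=\delta L-\log2$. The Donsker–Varadhan inequality, with test function $\kappa\sigma_j\tilde a_j$, gives

$$\begin{aligned}I(\sigma_j;\tilde a_j)&\ge\kappa\,\mathbb P(\sigma_j=\tilde a_j=1)-\log\big(1+2qe^\kappa\,\mathbb P(\tilde a_j=1)\big)\\&\ge\kappa\,\mathbb P(a_j=\tilde a_j=1)-\mathbb P(\tilde a_j=1).\end{aligned}$$

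Let $\mathrm{TP}$ and $\mathrm{FP}$ be the expected numbers of true and false detections in $J_A$. We have shown that

$$\kappa\,\mathrm{TP}\le I(\sigma;y)+\mathrm{TP}+\mathrm{FP}.$$

The expected number of errors is $Tp(A)-\mathrm{TP}+\mathrm{FP}$, and $\mathrm{TP}\le Tp(A)$. If $\mathrm{FP}\ge Tp(A)$, the theorem holds. Otherwise (11) gives $\mathrm{TP}=o(Tp(A))$, and it holds again. ∎

### 6.5 Proof of the corollaries

For Corollary 1, apply both theorems with $\varepsilon=\delta/2$. Since $\tau\to0$, both thresholds eventually lie in $[2(1-\delta)L,\,2(1+\delta)L]$. Algorithm 2 makes at most $NTp^{1+c}=o(Tp([N]))$ errors on $\hat B$ on average, and $Tp([N]\setminus\hat B)$ errors elsewhere. Theorem 2 gives the matching lower bound.

For Corollary 2, we have $\hat B=[N]$. On $\Omega$, each window contains at most $5m^2$ errors. Since $\|h_j\|^2\ge L$, uniformly in $j$,

$$\frac1{\|h_j\|}\Big\langle h_j,\ y-\sum_{k\ne j}\hat a_kh_k\Big\rangle=\|h_j\|a_j+\xi_j'+o(\sqrt L),\qquad\xi_j'=\frac{\langle h_j,\xi\rangle}{\|h_j\|}.$$

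The $\xi_j'$ are standard Gaussian and independent of $a$. Put $u=\sqrt{2\log(NT)}\ge\sqrt{2L}$. By a union bound, with probability tending to one, $\xi_j'\le(1+\varepsilon/4)u$ for all $j$, and $\xi_j'\ge-\sqrt{2\log(pNT)}-\varepsilon u/4$ for all spikes $j$. The level $(1+\varepsilon/2)u$ then separates the spikes from the other indices. ∎

### 6.6 Proof of Proposition 1

Constants in this section may depend on $\alpha$ and $P$. View the shapes as vectors $w_n\in\mathbb R^{E\ell}$. We have $N=p^{-1+o(1)}$ and $E\ell v=(1+o(1))\,2LP/\alpha$. For a signal $u$, let $u^{(t)}$ be its restriction to the samples $t,\dots,t+\ell-1$.

We use two standard facts [24]. A $k\times k'$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt{k'}+z$ with probability at least $1-2e^{-z^2/2}$. By the Hanson–Wright inequality, a Gaussian quadratic form with matrix $G$ is within $O(\|G\|_{\rm F}\sqrt z+\|G\|_{\rm op}z)$ of its mean with probability at least $1-2e^{-z}$. All the events below have probability tending to one.

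**The assumptions.** Assumptions 1 and 2 are immediate. Hanson–Wright and a union bound show that all the $\langle h_i,h_j\rangle$ with $i\ne j$, and all the differences $\|w_n\|^2-E\ell v$, are

$$O\big(v\sqrt{E\ell L}\big)=O\big(L^{3/2}/\sqrt{E\ell}\big)=o(1/L).$$

Since $E\ell=o(N)$, we have $\|\sum_nw_nw_n^\top\|_{\rm op}\le(1+o(1))Nv$. Each sample belongs to $\ell$ of the restrictions $u^{(t)}$. Hence $Q_J\preceq(1+P')\mathrm{Id}$ with $P'=P+o(1)$. This proves Assumption 3.

A union bound over subsets shows that, simultaneously for all $k\ge1$ and all sets $A$ of size $k$,

$$\Big\|\sum_{n\in A}w_nw_n^\top\Big\|_{\rm op}=O\big(v\,(k\log(eN/k)+E\ell)\big).$$

Given times $(t_n)$, apply this to the sets $\{n:\ t_n=t\}$, of sizes $k_t$. By concavity, the sum of $k_t\log(eN/k_t)$ over any $\ell$ values of $t$ is at most $N\log(e\ell)$. Therefore

$$\tau=O\big(pv\,(N\log(e\ell)+E\ell^2)\big)=O\Big(\frac{\log(e\ell)}\ell+\frac{E\ell}N\Big)=o(1).$$

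**Parts 1 and 2.** Put $s=2L\log(1+P)/\alpha$. The eigenvalues of $S_A(\theta)$ lie in $[0,P']$, and on this interval $\log(1+z)\ge z\log(1+P')/P'$. By Parseval's identity, uniformly in $A$,

$$F(A)\ge(1-o(1))\,s\,p(A),\qquad F([N])\le E\log(1+P')=(1+o(1))\,s\,p([N]).$$

The first bound gives $s_n\ge(1-o(1))s$ for all $n$. Part 1 then follows from Theorem 1.

If $\alpha>\log(1+P)$, choose $\varepsilon$ so that $x=2L/((1+\varepsilon)(1+\tau))$ exceeds $s$ by a fixed factor. The inequality $F(A_x)-xp(A_x)\le F([N])-xp([N])$ then gives

$$(x-s)\,p([N]\setminus A_x)=o\big(s\,p([N])\big).$$

So $A_x$ carries all but a vanishing fraction of the total rate. Part 2 follows from Theorem 2.

**Part 3.** We first recall the argument for Gluskin's bound on the inradius of a Gaussian polytope [25]. Fix $\delta\in(0,1)$. For a fixed unit vector $u\in\mathbb R^{E\ell}$,

$$\mathbb P\Big(\max_n|\langle w_n,u\rangle|<\sqrt{(2-\delta)Lv}\Big)\le\exp\big(-Np^{1-\delta/2+o(1)}\big)=\exp\big(-p^{-\delta/2+o(1)}\big).$$

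The unit sphere has a net of mesh $1/(E\ell)$ with at most $(3E\ell)^{E\ell}\le\exp(p^{-o(1)})$ points. Also $\|w_n\|\le2\sqrt{E\ell v}$ for all $n$. A union bound over the net gives

$$\max_n|\langle w_n,u\rangle|\ge\sqrt{2(1-\delta)Lv}\;\|u\|\qquad\text{for all }u\in\mathbb R^{E\ell}. \tag{12}$$

Let $r$ be the residual of a Lasso solution $b$. The optimality conditions give $|\langle h_j,r\rangle|\le\lambda$ for all $j\in J_T$, and $\langle h_j,r\rangle=\lambda$ when $b_j>0$. Apply (12) to $\lceil T/\ell\rceil+1$ restrictions $r^{(t)}$ that cover the recording. This yields

$$\|r\|^2\le(1+o(1))\frac{T\lambda^2}{2(1-\delta)L\ell v}.$$

Let $R$ be the number of spikes, and $R_+$ the number of those with $b_j>0$. Then

$$\lambda(2R_+-R)\le\Big\langle\sum_ja_jh_j,\ r\Big\rangle\le\Big\|\sum_ja_jh_j\Big\|\,\|r\| .$$

The factor $\lambda$ cancels, whichever way it was chosen. Moreover,

$$\mathbb E\Big\|\sum_ja_jh_j\Big\|^2\le p\sum_j\|h_j\|^2+P'pNT=(1+o(1))\,pNT\,E\ell v .$$

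It follows that

$$\mathbb E(2R_+-R)\le(1+o(1))\frac{pNT}{\sqrt{(1-\delta)\alpha}} .$$

Since $\mathbb ER=pNT$ and $\delta$ is arbitrary, part 3 follows. ∎

## 7 Conclusion

Under Assumptions 1–3, and when a single time step carries negligible power, the sortable neurons are determined by comparing $s_n$ with $2\log(1/p)$. One online pass attains this limit, and on Gaussian shapes the Lasso falls short of it once $\log(1+P)>1$.

Several restrictions remain. The shapes are known, the amplitudes are binary, and the activations are independent. The algorithm also relies on the silence before the recording, from which the cancellation starts. Natural next steps are to treat recordings that begin in the middle of activity, variable amplitudes, and populations with many strongly correlated shapes.
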